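\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bh}{\bm{h}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ylo}{\underline{\bm{y}}}
\newcommand{\yhi}{\overline{\bm{y}}}
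\newcommand{\Peel}{\mathsf{Peel}}
\newcommand{\hPeel}{\widehat{\mathsf{Peel}}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\clip}{\mathsf{clip}}

\title{The Sample Complexity of Fixed Points and Market Clearing:\\
Tarski versus Brouwer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples are needed to learn an equilibrium. Each sample is a random map from $[0,1]^m$ to itself, and the goal is a point that the mean map moves by at most $\eps$ in every coordinate. Learning market-clearing prices from a sample of buyers is the leading example. In the absence of a contraction or a convex potential, existing tools give sample sizes polynomial in $m$.
We show that the right answer depends on why the equilibrium exists. If the sampled maps are monotone, as in Tarski's theorem, then $\eps^{-2}\,\mathrm{polylog}(m/\eps)$ samples suffice, in polynomial time and with no continuity assumption, even though the plug-in estimator needs order $m/\eps^2$. The same algorithm learns approximate pure Nash equilibria of supermodular games. It also approximately clears every gross-substitutes market with Lipschitz mean demand once the supplies are polylogarithmic, without quasi-linear utilities or any bound on bundle sizes. If the sampled maps are only Lipschitz, so that existence rests on Brouwer's theorem, then every learner needs $\Omega(m/\eps)$ samples, even when a single variable violates monotonicity. This determines the dependence on the dimension in both cases, up to logarithmic factors.
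\end{abstract}

\tableofcontents

\section{Introduction}

Many decisions are made by solving an equilibrium equation that is known only through data. A seller wants prices at which demand meets supply, but has seen only past buyers \citep{hsu2016}. A clearinghouse wants admission cutoffs that fill each school \citep{azevedo2016}, but has seen only past applicants. An analyst wants a Nash equilibrium of a game whose payoffs come from a random simulator \citep{areyan2020}. In each case one sample describes an entire map, such as one buyer's demand at all prices, and the target is an equilibrium of the population average. All $m$ equations matter, since a badly oversold good is not made up for by the others.

Two classical theorems guarantee that such an equilibrium exists. Brouwer's theorem asks for continuity. Tarski's theorem \citep{tarski1955} asks for monotonicity, which is the structure behind supermodular games \citep{topkis1979,milgrom1990} and markets with substitutes \citep{kelso1982}. We ask what each of the two assumptions is worth statistically when $m$ is large.

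\paragraph{Motivation: the dimension barrier.}
The standard approach solves the empirical equation and appeals to uniform convergence \citep{shapiro2009}. This costs about $m/\eps^2$ samples. For example, \citet{hsu2016} showed that equilibrium prices computed on one sample of buyers carry over to a fresh sample when the supply of each good is of order $m/\eps^2$, up to logarithmic factors. They also showed that the relevant VC dimension is $\Omega(m)$ even for unit-demand buyers. A factor of $m$ likewise appears in the guarantees for static prices of \citet{devanur2009}, \citet{agrawal2014} and \citet{teng2026}. Iterative methods do not remove it, because a monotone iteration can take $m$ steps, each depending on the data through the earlier ones. To our knowledge, it has remained open, for monotone maps and for continuous maps alike, whether a polynomial dependence on $m$ is a feature of these methods or of the problem.

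\paragraph{Our contributions.}
We answer this question in both cases; see Table~\ref{tab:compare}. For monotone maps we give an algorithm, \emph{nested bisection}, that finds an $\eps$-fixed point from
\[
O\Big(\frac{1}{\eps^2}\log^4\frac{2m}{\eps}\,\log\frac{2m}{\eps\delta}\Big)
\]
samples with probability $1-\delta$. Up to logarithmic factors, this is the cost of checking one given point. The algorithm is stated for supermodular games, and it gives guarantees of the same kind for pure Nash equilibria and for market-clearing prices. For Lipschitz maps we prove that no learner, whatever its running time, succeeds with $o(m/\eps)$ samples. The bound persists for maps that are nondecreasing in $m-1$ variables and nonincreasing in the last one.

The upper bound has three ingredients. (1) An extremal solution of the empirical problem is trapped, in the coordinatewise order, between two solutions of population problems that differ only in a scalar tolerance. (2) An inner bisection turns this order information into an explicit point that satisfies one side of all the equilibrium inequalities. (3) An outer bisection merges the two sides. The lower bound places the fixed point at the end of an exponentially long path, of which each sample reveals a random fraction.

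\begin{table}[t]
\centering
\begin{tabular}{llc}
\toprule
Method & Assumption & Sample size\\
\midrule
Uniform convergence over a grid & monotone or Lipschitz & $m/\eps^2$\\
Monotone iteration, fresh batch at each step & monotone & $m/\eps^3$\\
Monotone iteration with private reuse of the sample & monotone & $\sqrt{m}/\eps^{2.5}$\\
Nested bisection (\textbf{Theorem~\ref{thm:tarski}}) & monotone & $1/\eps^2$\\
\midrule
Lower bound, plug-in estimator (\textbf{Proposition~\ref{prop:plugin}}) & monotone & $m/\eps^2$\\
Lower bound, every learner (\textbf{Theorem~\ref{thm:brouwer}}) & Lipschitz & $m/\eps$\\
\bottomrule
\end{tabular}
\caption{Samples needed for an $\eps$-fixed point in $m$ dimensions, with logarithmic factors omitted. The first three rows record what follows from existing general tools; see Section~\ref{sec:compare}.}
\label{tab:compare}
\end{table}

\section{Problem formulation}

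Throughout, $z$ is a random element with an unknown distribution, and the learner sees independent copies of the function that $z$ indexes. All functions are measurable in $z$.

\subsection{Stochastic fixed-point problems}

\paragraph{Models and background.}
Let $f(\cdot\,;z):[0,1]^m\to[0,1]^m$ be a random map with mean $F(\bx):=\E f(\bx;z)$. The instance is \emph{monotone} if $\bx\le\by$ implies $f(\bx;z)\le f(\by;z)$ for every $z$. It is \emph{$L$-Lipschitz} if $\|f(\bx;z)-f(\by;z)\|_\infty\le L\|\bx-\by\|_\infty$ for every $z$. In either case $F$ has a fixed point. The coordinates of $f$, and its values at different points, may be dependent in any way.

\paragraph{Learning a fixed point.}
The learner receives $f(\cdot\,;z_1),\dots,f(\cdot\,;z_n)$ and may evaluate these maps anywhere. It must output an \emph{$\eps$-fixed point}, that is, a point $\widehat{\bx}$ with
\[
\|F(\widehat{\bx})-\widehat{\bx}\|_\infty\le\eps .
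\]
The \emph{plug-in estimator} outputs a fixed point of the empirical map $\frac1n\sum_{i}f(\cdot\,;z_i)$.

\subsection{Random supermodular games}

There are $m$ players, each choosing a level in $\{0,1,\dots,M\}$, so the set of profiles is $\cX:=\{0,\dots,M\}^m$. Player $j$ has a bounded random payoff $u_j(a,\bx_{-j};z)$ with mean $U_j(a,\bx_{-j})$. We assume \emph{increasing differences}: for every $j$, every $z$ and all $a<a'$,
\begin{equation}\label{eq:incdiff}
u_j(a',\bx_{-j};z)-u_j(a,\bx_{-j};z)\quad\text{is nondecreasing in }\bx_{-j}.
\end{equation}
Fix a radius $R\in\{1,\dots,M\}$. A profile $\bx$ is an \emph{$(\eps,R)$-equilibrium} if
\[
U_j(a,\bx_{-j})-U_j(\bx)\le\eps\qquad\text{for all $j$ and all levels $a$ with }|a-x_j|\le R .
\]
For $R=M$ this is a pure $\eps$-Nash equilibrium. The case $R=1$ will encode fixed points and prices. The noise level is a number $B\ge1$ such that
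\begin{equation}\label{eq:range}
-1\le u_j(a',\bx_{-j};z)-u_j(a,\bx_{-j};z)\le B-1\qquad\text{whenever }a<a'\le a+R .
\end{equation}
For payoffs in $[0,1]$ one can take $B=2$.

\subsection{Markets with substitutes}\label{sec:market}

There are $m$ goods and $n$ buyers, and good $j$ has supply $s_j\in[1,n]$. At prices $\bp\in[0,1]^m$, a buyer of type $z$ demands $d_j(\bp;z)\in[0,1]$ units of good $j$. Write $\mu_j(\bp):=\E d_j(\bp;z)$. We make three assumptions.
\begin{itemize}
\item \emph{Gross substitutes:} $d_j(\bp;z)$ is nondecreasing in $\bp_{-j}$ for every $z$.
\item \emph{Price cap:} $n\mu_j(\bp)\le s_j$ whenever $p_j=1$.
\item \emph{Regularity:} $\mu_j$ is $L$-Lipschitz in $p_j$, for a known $L\ge1$.
\end{itemize}
The learner sees the demand functions of one sample of $n$ buyers. It must output \emph{$\eps$-clearing prices}, meaning that for every $j$,
\[
n\mu_j(\widehat{\bp})\le(1+\eps)s_j,\qquad\text{and}\qquad n\mu_j(\widehat{\bp})\ge(1-\eps)s_j\ \text{ if }\ \widehat p_j>0 .
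\]

\subsection{Notation}

Inequalities between vectors are coordinatewise. We write $\be_j$ for the $j$-th basis vector, $\bm 1$ for the all-one vector, and $(a,\bx_{-j})$ for $\bx$ with its $j$-th entry replaced by $a$. For $\bl\le\bh$ in $\cX$, the \emph{box} $[\bl,\bh]$ is $\{\bx\in\cX:\bl\le\bx\le\bh\}$, and its \emph{width} is $\|\bh-\bl\|_1$. Finally, $\clip(r):=\min\{1,\max\{0,r\}\}$.

\section{Learning equilibria under monotonicity}

\subsection{Algorithm: nested bisection}\label{sec:algorithm}

\paragraph{One-sided solutions.}
Fix a box $\cB=[\bl,\bh]$. For $\bx\in\cB$, define the largest gains from moving down and from moving up within $\cB$:
\begin{align*}
\down_j(\bx)&:=\max\big\{U_j(a,\bx_{-j})-U_j(\bx):\ \max\{\ell_j,x_j-R\}\le a\le x_j\big\},\\
\up_j(\bx)&:=\max\big\{U_j(a,\bx_{-j})-U_j(\bx):\ x_j\le a\le\min\{h_j,x_j+R\}\big\}.
\end{align*}
For $t\ge0$, call $\bx$ a \emph{$t$-subsolution in $\cB$} if $\down_j(\bx)\le t$ for all $j$, and a \emph{$t$-supersolution in $\cB$} if $\up_j(\bx)\le t$ for all $j$. An $(\eps,R)$-equilibrium is a point that is both an $\eps$-subsolution and an $\eps$-supersolution in $\cX$.

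Subsolutions can be found by peeling. Start from $\bx\in\cB$. While some $j$ has $\down_j>t$ at the current point, lower the first such coordinate by one. Denote the result by $\Peel_t(\bx)$. The process stays in $\cB$, because $\down_j=0$ at level $\ell_j$, and it takes at most $mM$ steps. We write $\hPeel_t$ for the same process with $U$ replaced by the average payoffs of a batch of samples.

\paragraph{Parameters.}
Given $\eps,\delta\in(0,1]$, set $K:=\lfloor\log_2(mM)\rfloor+1$. Let $\Lambda:=1$ if $R=1$, and $\Lambda:=K$ otherwise. The step size and the batch size are
\begin{equation}\label{eq:parameters}
\eta:=\frac{\eps}{2K\Lambda},\qquad N:=\Big\lceil\frac{5B}{\eta^2}\log\frac{4K^2mM}{\delta}\Big\rceil .
\end{equation}

\paragraph{Algorithm 1: the inner bisection $\mathsf{Sub}(\cB)$.}
Given $\cB=[\bl,\bh]$, initialize $\ylo=\bl$, $\yhi=\bh$ and $t=0$. Repeat the following round $K$ times, and then return $\yhi$.
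\begin{itemize}
\item[1)] Take $N$ unused samples and compute $\by=\hPeel_{t+\eta}(\yhi)$.
\item[2)] If $\|\by-\ylo\|_1\le\|\yhi-\by\|_1$, set $\yhi\leftarrow\by$. Otherwise set $\ylo\leftarrow\by$ and $t\leftarrow t+2\eta$.
\end{itemize}
The procedure $\mathsf{Super}(\cB)$ is the mirror image, obtained by reversing the order of every player's levels.

\paragraph{Algorithm 2: the outer bisection.}
Initialize $\cB=[\bl,\bh]=\cX$. Repeat the following stage $K$ times, and then return the lower corner of $\cB$.
\begin{itemize}
\item[1)] Compute $\bl'=\mathsf{Sub}(\cB)$ and $\bh'=\mathsf{Super}(\cB)$.
\item[2)] Replace $\cB$ by whichever of $[\bl,\bh']$ and $[\bl',\bh]$ has the smaller width, breaking ties arbitrarily.
\end{itemize}
Altogether the algorithm uses $2K^2$ batches and performs one peeling on each.

\subsection{Theoretical guarantees}

We begin with games, from which the other two results will follow.

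\begin{theorem}[Supermodular games]\label{thm:game}
Assume \eqref{eq:incdiff} and \eqref{eq:range}, and let $\eps,\delta\in(0,1]$. With probability at least $1-\delta$, nested bisection returns an $(\eps,R)$-equilibrium. It uses at most
\begin{equation}\label{eq:samples}
\frac{42\,BK^4\Lambda^2}{\eps^2}\log\frac{4K^2mM}{\delta}
\end{equation}
samples, and $\mathrm{poly}(m,M)$ payoff evaluations and arithmetic operations per sample.
\end{theorem}

In particular, for payoffs in $[0,1]$, a pure $\eps$-Nash equilibrium can be learned from $\eps^{-2}\,\mathrm{polylog}(mM/\delta)$ sampled games.

\begin{theorem}[Monotone fixed points]\label{thm:tarski}
There is a universal constant $c_0$ such that the following holds for all $\eps,\delta\in(0,1]$. If
\[
n\ge\frac{c_0}{\eps^2}\log^4\Big(\frac{2m}{\eps}\Big)\log\Big(\frac{2m}{\eps\delta}\Big),
\]
then on every monotone instance, nested bisection yields an $\eps$-fixed point with probability at least $1-\delta$. It uses $\mathrm{poly}(m,1/\eps,\log(1/\delta))$ evaluations and arithmetic operations.
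\end{theorem}

\begin{remark}\label{rem:fano}
Order $\eps^{-2}\log m$ samples are necessary. Let $m\ge16$ and $\eps\le1/6$. Take $f(\cdot\,;z)$ to be a constant map whose coordinates are independent Bernoulli variables with mean vector $\frac12\bm1+3\eps\be_j$, where $j$ is uniformly random. An $\eps$-fixed point identifies $j$, and each sample carries at most $36\eps^2$ nats about $j$. By Fano's inequality, success probability $1/2$ requires $n\ge(\log m)/(144\eps^2)$.
\end{remark}

\begin{theorem}[Market clearing]\label{thm:market}
There is a universal constant $c_0$ such that the following holds for all $\eps,\delta\in(0,1]$. If a market as in Section~\ref{sec:market} satisfies
\[
\min_j s_j\ge\frac{c_0}{\eps^2}\log^4\Big(\frac{2mnL}{\eps}\Big)\log\Big(\frac{2mnL}{\eps\delta}\Big),
\]
then nested bisection yields $\eps$-clearing prices from one sample of $n$ buyers, with probability at least $1-\delta$.
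\end{theorem}

\begin{remark}
Here are two examples. In school choice \citep{azevedo2016}, $p_j$ is a cutoff, and a student demands her favorite school among those whose cutoff she meets. The assumptions hold if the scores lie in $[0,1]$ and have marginal densities at most $L$.

Next, consider quasi-linear buyers with gross-substitutes valuations in $[0,H]$. Add an independent $\mathsf{Unif}(0,\zeta)$ variable to each buyer's value for each good, and measure prices in units of $H+\zeta$. Then we may take $L=(H+\zeta)/\zeta$. Demand is almost surely unique on any fixed finite grid of prices, and the proof uses the substitutes property only on such a grid. Thus a polynomially small perturbation costs only logarithmic factors.
\end{remark}

\subsection{Comparisons with prior works and implications}\label{sec:compare}

\paragraph{Prior bounds for fixed points and games.}
A union bound over a grid of mesh $\eps$ involves $(1/\eps)^{O(m)}$ points, which gives the first row of Table~\ref{tab:compare}. Estimating all payoffs of a simulated game uniformly \citep{areyan2020} has the same linear dependence on $m$ in the worst case. Monotone iteration on the grid takes $O(m/\eps)$ steps, and a fresh batch for each step gives the second row. The steps can share one sample if the coordinate to be moved is selected privately. The bounds of \citet{bassily2016} for adaptive queries then give the third row. Theorem~\ref{thm:tarski} improves the dependence on $m$ in all three rows exponentially. The improvement cannot come from a better analysis of the plug-in estimator.

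\begin{proposition}[The plug-in estimator]\label{prop:plugin}
For every $m\ge3$ there is a monotone instance with the following property. For all $n\ge m-1$, the empirical map has a unique fixed point $\widehat{\bx}$, and
\[
\E\|F(\widehat{\bx})-\widehat{\bx}\|_\infty\ge\frac14\sqrt{\frac{m-1}{n}} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:plugin}.
\end{proof}

\paragraph{Prior bounds for prices.}
The supply requirement $\widetilde O(m/\eps^2)$ of \citet{hsu2016} applies to quasi-linear buyers with arbitrary valuations. \citet{teng2026} learn static prices from $\widetilde O(m/\eps^2)$ samples of the whole market, and allow non-identical buyers. Polylogarithmic supply is known to suffice for near-optimal welfare when prices may change as buyers arrive; see \citet{ghuge2025} and the references there. Theorem~\ref{thm:market} gives one static price vector at polylogarithmic supply, and it controls both over-demand and under-demand for every good. It assumes substitutes and a Lipschitz mean demand, which those works do not. In return it needs no quasi-linearity, and hence no linear program behind the prices.

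\section{Learning equilibria without monotonicity}

For $L$-Lipschitz instances with $L\ge1$, uniform convergence gives the upper bound
\begin{equation}\label{eq:uniform}
O\Big(\frac{m\log(2L/\eps)+\log(1/\delta)}{\eps^2}\Big).
\end{equation}
Indeed, by Brouwer's theorem a grid of mesh $\eps/(3L+3)$ contains an $(\eps/3)$-fixed point. With this many samples, Hoeffding's inequality makes the empirical map $(\eps/3)$-accurate on the whole grid, so it suffices to minimize the empirical residual there. Our second main result is that the factor $m$ in \eqref{eq:uniform} cannot be removed.

\begin{theorem}[Lipschitz fixed points]\label{thm:brouwer}
There are universal constants $c_1,C_1>0$ such that the following holds whenever $m\ge5$, $0<\eps\le c_1$ and $n\le c_1m/\eps$. For every learner, possibly randomized, each of the following classes contains an instance on which the learner outputs an $\eps$-fixed point with probability at most $2^{4-m/4}$:
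\begin{itemize}
\item[(a)] the $C_1$-Lipschitz instances;
\item[(b)] the $C_1m$-Lipschitz instances in which every $f(\cdot\,;z)$ is nondecreasing in $x_1,\dots,x_{m-1}$ and nonincreasing in $x_m$.
\end{itemize}
\end{theorem}

At a small constant accuracy, the sample complexity is therefore $\Theta(m)$ for Lipschitz maps and polylogarithmic in $m$ for monotone ones. By part (b), negative feedback from one variable is enough to pass from the second regime to the first.

\begin{remark}
Part (b) also applies to prices. Put $d_j(\bp;z)=\frac12(1+f_j(\bp;z)-p_j)$ and $s_j=n/2$. Then $\eps$-clearing prices are exactly the $\eps$-fixed points. All assumptions of Section~\ref{sec:market} hold, except that raising the last price can lower the other demands. So supplies of order $m/\eps$ are necessary in this larger class. We do not claim that these demand functions arise from utility maximization.
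\end{remark}

\section{Other related works}

Problems that can be learned with far fewer samples than empirical risk minimization requires are familiar from stochastic convex optimization \citep{shalev2010,feldman2016}. For gradients of smooth convex functions, \citet{foster2019} find approximate zeros in the Euclidean norm with a dimension-free sample size. Those results rest on convexity, whereas our maps need not have a potential at all.

For Bellman equations, \citet{agarwal2020} and \citet{li2020} control an empirical fixed point through auxiliary problems that are indexed by one scalar and are independent of the relevant data. Lemma~\ref{lem:sandwich} uses a device of this type, with the tolerance as the scalar. Their arguments rely on a contraction and on independent samples for different coordinates, and neither is available here.

The query complexity of exact Tarski fixed points was studied by \citet{dang2011} and \citet{etessami2020}, among others. Maintaining a box with a subsolution and a supersolution at its corners is standard in that literature. The construction behind Theorem~\ref{thm:brouwer} is a variant of the tubes of \citet{hirsch1989}, with an edge encoded in two registers as in \citet{rubinstein2015}. Those works concern queries and computation. Our learner sees the sampled maps in full and has unlimited computation, so the obstruction must come from the sampling.

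\section{Analysis: monotone problems}

This section proves Theorem~\ref{thm:game} and deduces Theorems~\ref{thm:tarski} and~\ref{thm:market}. We state the lemmas for subsolutions. Reversing the order of all levels preserves \eqref{eq:incdiff}. It also preserves the only consequence of \eqref{eq:range} that we use: the random gain $D$ from any fixed move of length at most $R$ satisfies
\begin{equation}\label{eq:sym}
1+D\in[0,B]\ \text{ always},\qquad\text{or}\qquad 1-D\in[0,B]\ \text{ always}.
\end{equation}
Hence every lemma has a mirror image for supersolutions.

\subsection{Order properties}

The following deterministic facts hold for any payoffs with increasing differences. They apply to the population game and to every empirical game. Part (c) is the existence theorem of \citet{topkis1979}.

\begin{lemma}\label{lem:order}
Fix a box $\cB$ and $t\ge0$.
\begin{itemize}
\item[(a)] Let $\by\le\bx$ be points of $\cB$. If $\by$ is a $t$-subsolution and $\down_j(\bx)>t$, then $\by\le\bx-\be_j$.
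\item[(b)] $\Peel_t(\bx)$ is the greatest $t$-subsolution in $\cB$ below $\bx$. In particular, $\Peel_t(\by)=\Peel_t(\bx)$ whenever $\Peel_t(\bx)\le\by\le\bx$.
\item[(c)] Some point of $\cB$ is both a $0$-subsolution and a $0$-supersolution in $\cB$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\subsection{Trapping the empirical solution between population solutions}

The points visited by empirical peeling depend on the batch, and the empirical payoffs at these points may be far from the truth. We never analyze them. We use concentration only at points chosen by two population peelings, which do not depend on the batch.

\begin{lemma}\label{lem:sandwich}
Fix a box $\cB$, a point $\yhi\in\cB$, and $t\ge0$ with $t+2\eta\le1$. Draw a batch of $N$ samples. With probability at least $1-2mM\exp(-N\eta^2/(5B))$,
\begin{equation}\label{eq:sandwich}
\Peel_t(\yhi)\ \le\ \hPeel_{t+\eta}(\yhi)\ \le\ \Peel_{t+2\eta}(\yhi).
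\end{equation}
\end{lemma}

\begin{proof}
We form two deterministic lists of downward moves, each of length at most $R$ and within $\cB$.

The first list consists of all such moves from the profile $\Peel_t(\yhi)$. It has at most $mM$ entries, each with population gain at most $t$.

For the second list, let $\yhi=\bx^0,\bx^1,\dots,\bx^r=\Peel_{t+2\eta}(\yhi)$ be the points visited by population peeling with tolerance $t+2\eta$. Here $\bx^{i+1}=\bx^i-\be_{j_i}$ and $r\le mM$. For each $i<r$, list one downward move of player $j_i$ from $\bx^i$ whose population gain exceeds $t+2\eta$.

By \eqref{eq:sym}, Lemma~\ref{lem:bernstein} in Appendix~\ref{app:prelim} and a union bound, the following holds with the stated probability. Every move in the first list has empirical gain at most $t+\eta$, and every move in the second list has empirical gain above $t+\eta$. Assume this, and let $\by=\hPeel_{t+\eta}(\yhi)$.

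The first list shows that $\Peel_t(\yhi)$ is a $(t+\eta)$-subsolution of the empirical game. It lies below $\yhi$, so it lies below $\by$ by Lemma~\ref{lem:order}(b). For the other inequality, note that $\by\le\bx^0$. If $\by\le\bx^i$ with $i<r$, then the second list and Lemma~\ref{lem:order}(a), applied to the empirical game, give $\by\le\bx^{i+1}$. By induction $\by\le\bx^r$.
\end{proof}

Put $\tau:=2K\eta=\eps/\Lambda$. In each round of the algorithm, $(\cB,\yhi,t)$ is determined by earlier batches, and $t+2\eta\le\tau\le1$. Let $\mathcal E$ be the event that \eqref{eq:sandwich}, or its mirror image in calls to $\mathsf{Super}$, holds in all $2K^2$ rounds. Applying Lemma~\ref{lem:sandwich} conditionally on the earlier batches and using \eqref{eq:parameters}, we get
\begin{equation}\label{eq:good}
\Prob(\mathcal E)\ge1-2K^2\cdot2mM\cdot\frac{\delta}{4K^2mM}=1-\delta .
\end{equation}
The rest of the proof is deterministic.

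\subsection{From order information to an explicit subsolution}

The two ends of \eqref{eq:sandwich} can be far apart, and a point between two subsolutions need not be close to being one. Still, the middle term $\by$ is known to the learner, and it can be used in two ways. It is an upper bound on a $t$-subsolution, and it is a lower bound on a $(t+2\eta)$-subsolution. Both uses are valid, so the algorithm can choose the one that halves its uncertainty.

\begin{lemma}\label{lem:inner}
On $\mathcal E$, every call $\mathsf{Sub}(\cB)$ returns a $\tau$-subsolution in $\cB$ that lies above every $0$-subsolution in $\cB$.
\end{lemma}

\begin{proof}
Let $\cB=[\bl,\bh]$. Write $\bx^\circ:=\Peel_t(\yhi)$ for the current values of $t$ and $\yhi$. We claim that at all times
\begin{equation}\label{eq:invariant}
\ylo\le\bx^\circ\le\yhi\qquad\text{and}\qquad\Peel_0(\bh)\le\bx^\circ .
\end{equation}
This is clear at the start. Suppose it holds before a round. By \eqref{eq:sandwich} we have $\ylo\le\bx^\circ\le\by\le\yhi$, and therefore
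\[
\|\by-\ylo\|_1+\|\yhi-\by\|_1=\|\yhi-\ylo\|_1 .
\]
So the round reduces $\|\yhi-\ylo\|_1$ by a factor of at least two.

If the round sets $\yhi\leftarrow\by$, then $\bx^\circ$ does not change, by Lemma~\ref{lem:order}(b). If it sets $\ylo\leftarrow\by$ and $t\leftarrow t+2\eta$, then the new $\bx^\circ$ is the right-hand side of \eqref{eq:sandwich}. This lies above $\by$, and hence above the old $\bx^\circ$. In both cases \eqref{eq:invariant} is preserved.

After $K$ rounds, the integer $\|\yhi-\ylo\|_1$ is at most $mM2^{-K}<1$. Hence the output $\yhi$ equals $\bx^\circ$, which is a $t$-subsolution with $t\le2K\eta=\tau$. By \eqref{eq:invariant} it lies above $\Peel_0(\bh)$, the greatest $0$-subsolution in $\cB$.
\end{proof}

This guarantee concerns moves within the current box. The next lemma extends it to all moves.

\begin{lemma}\label{lem:lift}
Let $\bl$ be an $\alpha$-subsolution in $\cX$, and let $\bx$ be a $\tau$-subsolution in $[\bl,\bh]$. Then $\bx$ is an $(\alpha+\tau)$-subsolution in $\cX$. If $R=1$, it is a $\max\{\alpha,\tau\}$-subsolution in $\cX$.
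\end{lemma}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

Work on $\mathcal E$, and let $\alpha_i:=\min\{i,\Lambda\}\,\tau$. We show by induction that after $i\le K$ stages, the box $[\bl,\bh]$ has three properties:
\begin{itemize}
\item its width is at most $mM2^{-i}$;
\item $\bl$ is an $\alpha_i$-subsolution in $\cX$;
\item $\bh$ is an $\alpha_i$-supersolution in $\cX$.
\end{itemize}
For $i=0$ this holds because no player can move down from $\bm0$ or up from $M\bm1$.

Consider a stage that starts from $\cB=[\bl,\bh]$, and let $\bx^\star\in\cB$ be given by Lemma~\ref{lem:order}(c) for the population game. Lemma~\ref{lem:inner} and its mirror image give
\[
\bl\le\bh'\le\bx^\star\le\bl'\le\bh .
\]
Consequently,
\[
\|\bh'-\bl\|_1+\|\bh-\bl'\|_1\le\|\bx^\star-\bl\|_1+\|\bh-\bx^\star\|_1=\|\bh-\bl\|_1 ,
\]
so the width is at least halved. Moreover, $\bl'$ is a $\tau$-subsolution in $\cB$ and $\bh'$ is a $\tau$-supersolution in $\cB$. By Lemma~\ref{lem:lift} and its mirror image, they are an $\alpha_{i+1}$-subsolution and an $\alpha_{i+1}$-supersolution in $\cX$. Thus both candidate boxes have corners of the required kind, and the induction is complete.

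After $K$ stages the width is zero. Then $\bl=\bh$ is both an $\alpha_K$-subsolution and an $\alpha_K$-supersolution in $\cX$, where $\alpha_K=\Lambda\tau=\eps$. Together with \eqref{eq:good}, this proves correctness. The number of samples is $2K^2N$, which is at most \eqref{eq:samples} by \eqref{eq:parameters} and $B\ge1$. Each sample takes part in one peeling, which has at most $mM$ steps and examines $O(mM)$ payoffs per step. \qed

\subsection{Proofs of Theorems~\ref{thm:tarski} and~\ref{thm:market}}

Both proofs use one reduction. Let $g_j(\by;z)\in[-1,B-1]$ be nondecreasing in $\by_{-j}$ for $\by\in[0,1]^m$, and let $G_j:=\E g_j$. Define
\[
u_j(a,\bx_{-j};z):=\sum_{i=1}^{a}g_j\big((i,\bx_{-j})/M;z\big).
\]
These payoffs satisfy \eqref{eq:incdiff}, and they satisfy \eqref{eq:range} with $R=1$. Apply Theorem~\ref{thm:game} with accuracy $\eps/2$, and divide its output by $M$. With probability at least $1-\delta$, the resulting point $\widehat{\by}$ satisfies, for every $j$,
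\begin{equation}\label{eq:reduction}
G_j(\widehat{\by})\ge-\frac\eps2\ \text{ if }\widehat y_j>0,\qquad\qquad
G_j\Big(\widehat{\by}+\frac{\be_j}{M}\Big)\le\frac\eps2\ \text{ if }\widehat y_j<1 .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:tarski}.}
Take $g_j(\by;z)=f_j(\by;z)-y_j$, $B=2$ and $M=\lceil2/\eps\rceil$. The bound $F_j(\widehat{\by})-\widehat y_j\ge-\eps$ follows from \eqref{eq:reduction} if $\widehat y_j>0$, and from $F_j\ge0$ otherwise. If $\widehat y_j<1$, then monotonicity and \eqref{eq:reduction} give
\[
F_j(\widehat{\by})\le F_j(\widehat{\by}+\be_j/M)\le\widehat y_j+\frac1M+\frac\eps2\le\widehat y_j+\eps .
\]
If $\widehat y_j=1$, the same upper bound follows from $F_j\le1$. The sample size is \eqref{eq:samples} with $\Lambda=1$ and $K=O(\log(2m/\eps))$. \qed

\paragraph{Proof of Theorem~\ref{thm:market}.}
Take $g_j(\bp;z)=n\,d_j(\bp;z)/s_j-1$, $B=n/\min_js_j$ and $M=\lceil2nL/\eps\rceil$, and let $\widehat{\bp}=\widehat{\by}$. If $\widehat p_j>0$, then \eqref{eq:reduction} gives $n\mu_j(\widehat{\bp})\ge(1-\eps/2)s_j$. If $\widehat p_j<1$, then since $s_j\ge1$,
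\[
n\mu_j(\widehat{\bp})\le n\mu_j(\widehat{\bp}+\be_j/M)+\frac{nL}{M}\le\Big(1+\frac\eps2\Big)s_j+\frac\eps2\le(1+\eps)s_j .
\]
If $\widehat p_j=1$, the upper bound is the price cap assumption. By \eqref{eq:samples}, the number of buyers used is at most
\[
\frac{n}{\min_js_j}\cdot\frac{168K^4}{\eps^2}\log\frac{4K^2mM}{\delta}.
\]
Under the assumed bound on the supplies, this is at most $n$ when $c_0$ is large enough. \qed

\section{Analysis: non-monotone problems}

This section proves Theorem~\ref{thm:brouwer}. We build a vector field from a path through all vertices of a hypercube. The field is small only near the last vertex, and it is a sum of one term per edge. Each sample contains a random subset of these terms. Many edges then appear in no sample, and each missing edge creates a false end that cannot be told from the true one.

\subsection{A vector field that is linear in the edges of a path}

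Let $m=2k+2$ with $k\ge1$, and let $\Omega:=[-3,3]^m$. Write $\bx=(c_1,c_2,\ba,\bb)$ with $\ba,\bb\in\mathbb R^k$, and $\bc=(c_1,c_2)$. Informally, $\bc$ is a clock that travels around the square $\|\bc\|_\infty=1$. During one turn along the edge $(\bv,\bw)$, the registers $(\ba,\bb)$ move from $(\bv,\bv)$ to $(\bv,\bw)$, and then to $(\bw,\bw)$.

Let $T:=2^k$, and let $\bv_1,\dots,\bv_T$ be an ordering of $\{-1,1\}^k$ with $\bv_1=\bm1$. For $r\in\mathbb R$ and $\bxi\in\mathbb R^{m-1}$, define
\[
\rho(r):=\clip(r+\tfrac12),\qquad \chi(\bxi):=\max\{0,1-2\|\bxi\|_\infty\},\qquad \Gamma(\bxi):=\chi(\bxi)\cdot(2,\bxi)\in\mathbb R^m .
\]
For $\bv,\bw\in\{-1,1\}^k$, define the following maps from $\Omega$ to $\mathbb R^{m-1}$:
\begin{align*}
\Phi^+_{\bv\bw}(\bx)&:=\big(\|\bc\|_\infty-1,\ \ \bv-\ba,\ \ \bv+\rho(c_2)(\bw-\bv)-\bb\big),\\
\Phi^-_{\bv\bw}(\bx)&:=\big(\|\bc\|_\infty-1,\ \ \bw+\rho(c_2)(\bv-\bw)-\ba,\ \ \bw-\bb\big),\\
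\Phi^0(\bx)&:=\big(-1-c_2,\ \ \bm1-\ba,\ \ \bm1-\bb\big).
\end{align*}
The edge terms and the base term are
\begin{align*}
W_{\bv\bw}(\bx)&:=\rho(c_1)\,\Gamma\big(\Phi^+_{\bv\bw}(\bx)\big)+\big(1-\rho(c_1)\big)\,\Gamma\big(\Phi^-_{\bv\bw}(\bx)\big),\\
W_0(\bx)&:=-\be_1+\lambda(\bx)\cdot\big(2,\Phi^0(\bx)\big),
\end{align*}
where
\[
\lambda(\bx):=\max\Big\{\clip(-2-c_1),\ \big(1-\rho(c_1)\big)\chi\big(\Phi^0(\bx)\big)\Big\}\in[0,1].
\]
Note that $W_0$ does not depend on the ordering, and that $W_{\bv\bw}$ depends only on the pair $(\bv,\bw)$. Let $P:=\{(\bv_i,\bv_{i+1}):1\le i<T\}$ be the set of edges of the path, and put
\[
V:=W_0+\sum_{(\bv,\bw)\in P}W_{\bv\bw}.
\]

\begin{lemma}\label{lem:field}
If $\bx\in\Omega$ and $\|\bb-\bv_T\|_\infty\ge1/2$, then $\|V(\bx)\|_\infty\ge1/32$.
\end{lemma}

\begin{lemma}\label{lem:selfmap}
There is a universal constant $L_0\ge1$ such that, for every $z\subseteq P$ and $q\in[0,1]$, the map
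\begin{equation}\label{eq:samplemap}
\psi(\bx;z):=\bx+\frac12\Big(qW_0(\bx)+\sum_{(\bv,\bw)\in z}W_{\bv\bw}(\bx)\Big)
\end{equation}
sends $\Omega$ into $\Omega$ and is $L_0$-Lipschitz.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:field}.

\subsection{Proof of Theorem~\ref{thm:brouwer}}

We first prove the following claim, for $m\ge4$.
\begin{equation}\label{eq:claim}
\parbox{0.85\textwidth}{If $\eps\le1/800$ and $n\le m/(3200\eps)$, then every learner succeeds with probability at most $2^{3-m/4}$ on some $L_0$-Lipschitz instance.}
\end{equation}
Take $k=\lfloor m/2\rfloor-1$. If $m$ is odd, append to the instance below one coordinate that is always mapped to $0$ and affects nothing else.

\paragraph{Step 1: the instance.}
Let $q:=400\eps\le1/2$. Given the ordering, let $z$ contain each edge of $P$ independently with probability $q$. For $\by$ in the unit cube, define
\[
f(\by;z):=\tfrac16\big(\psi(6\by-3\cdot\bm1;z)+3\cdot\bm1\big).
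\]
By Lemma~\ref{lem:selfmap} this is an $L_0$-Lipschitz instance, and
\[
F(\by)-\by=\frac{q}{12}\,V(6\by-3\cdot\bm1).
\]
Since $q/384>\eps$, Lemma~\ref{lem:field} shows that every $\eps$-fixed point corresponds to a point of $\Omega$ with $\|\bb-\bv_T\|_\infty<1/2$. A successful learner therefore recovers $\bv_T$ as the sign pattern of $\bb$.

\paragraph{Step 2: the posterior of the last vertex.}
Draw the ordering uniformly at random, subject to $\bv_1=\bm1$. Give the learner the edge sets $z_1,\dots,z_n$, which determine the sampled maps. The likelihood of an ordering is
\[
\prod_{i=1}^nq^{|z_i|}(1-q)^{T-1-|z_i|}
\]
if its path contains all observed edges, and zero otherwise. Hence the posterior is uniform over the orderings whose paths contain the observed edges.

Let $J:=T-1-|\bigcup_iz_i|$ be the number of unobserved edges. The observed edges split the vertex set into $J+1$ directed paths, some of which may be single vertices. The consistent orderings are exactly the concatenations of these pieces that begin with the piece containing $\bm1$. If $J\ge1$, then $\bv_T$ is uniformly distributed over the last vertices of the other $J$ pieces. So the conditional probability of success is at most $1/\max\{J,1\}\le2/(J+1)$.

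\paragraph{Step 3: counting the unobserved edges.}
We have $J\sim\mathsf{Binomial}(T-1,\pi)$ with $\pi=(1-q)^n$. Since $q\le1/2$, we have $\pi\ge4^{-qn}$. The probability of success is thus at most
\[
\E\frac{2}{J+1}=\frac{2\big(1-(1-\pi)^T\big)}{T\pi}\le2^{1-k+800\eps n}\le2^{3-m/4},
\]
where we used $k\ge(m-3)/2$ and $800\eps n\le m/4$. This is an average over orderings, so the bound holds for some fixed ordering. This proves \eqref{eq:claim}, and hence part (a).

\paragraph{Step 4: one nonincreasing variable.}
Let $m':=m-1$, and let $f$ be any $L_0$-Lipschitz instance on $[0,1]^{m'}$. For $(\bx,y)\in[0,1]^{m'}\times[0,1]$, define
\begin{gather*}
\Delta(\bx,y):=2L_0m'\Big(\frac14+\frac{1}{2m'}\sum_{i=1}^{m'}x_i-y\Big),\\
\widetilde f_j(\bx,y;z):=\clip\big(f_j(\bx;z)+\Delta(\bx,y)\big)\quad(j\le m'),\qquad
\widetilde f_m(\bx,y;z):=\clip\big(y+\Delta(\bx,y)\big).
\end{gather*}
If $\bx\le\bx'$, then moving from $\bx$ to $\bx'$ raises $\Delta$ by $L_0\|\bx'-\bx\|_1$, which is at least the decrease of any $f_j$. So $\widetilde f$ is nondecreasing in $\bx$. It is nonincreasing in $y$ because $2L_0m'\ge1$, and it is $O(m)$-Lipschitz.

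Let $(\bx,y)$ be an $\eps$-fixed point of $\widetilde F:=\E\widetilde f$, with $\eps<1/4$. If $\Delta>0$, then $y<3/4$ and the last residual equals $\min\{\Delta,1-y\}$, so $\Delta\le\eps$. If $\Delta<0$, then $y>1/4$ and the last residual equals $\min\{-\Delta,y\}$, so $-\Delta\le\eps$. Hence $|\widetilde F_j(\bx,y)-F_j(\bx)|\le\eps$ for $j\le m'$, and $\bx$ is a $2\eps$-fixed point of $F$.

Samples of $\widetilde f$ can be computed from samples of $f$. A learner for class (b) therefore gives a learner for the $L_0$-Lipschitz instances in dimension $m-1$, with accuracy $2\eps$. Applying \eqref{eq:claim} with these parameters proves part (b). The constant $c_1=1/8000$ works for both parts. \qed

\section{Discussion}

We have shown that monotone equilibria can be learned from polylogarithmically many samples, whereas Lipschitz equilibria need a number of samples linear in the dimension. Several questions remain open.

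\begin{itemize}
\item \emph{The power of the logarithm.} For monotone maps at constant accuracy and confidence, our upper bound is of order $\log^5m$, and the lower bound in Remark~\ref{rem:fano} is of order $\log m$. We do not know whether finding a fixed point is strictly harder than checking one.

\item \emph{The dependence on $\eps$ without monotonicity.} Theorem~\ref{thm:brouwer} and \eqref{eq:uniform} agree in $m$ but leave a gap between $1/\eps$ and $1/\eps^2$.

\item \emph{Monotonicity of the mean alone.} Lemma~\ref{lem:sandwich} uses the monotonicity of the empirical problem. The first three rows of Table~\ref{tab:compare} need only $F$ to be monotone. We do not know whether polylogarithmic sample sizes are possible under that weaker assumption.

\item \emph{Prices on a continuum.} In Theorem~\ref{thm:market} the Lipschitz constant enters the supply requirement logarithmically, and the running time polynomially. It would be useful to know when either dependence can be removed.
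\end{itemize}

\appendix

\section{Preliminary facts}\label{app:prelim}

\begin{lemma}\label{lem:bernstein}
Let $D$ satisfy \eqref{eq:sym}, and let $\overline D$ be the average of $N$ independent copies of $D$. Let $\theta\in[0,1]$ and $\eta\in(0,1]$.
\begin{itemize}
\item[(a)] If $\E D\le\theta$, then $\Prob(\overline D\ge\theta+\eta)\le\exp(-N\eta^2/(5B))$.
\item[(b)] If $\E D\ge\theta$, then $\Prob(\overline D\le\theta-\eta)\le\exp(-N\eta^2/(5B))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y\in[0,B]$ have mean $\nu$, and let $\kappa\in[0,2]$. If $\nu\le2$, then $\mathsf{Var}(Y)\le B\nu\le2B$. Bernstein's inequality then bounds each of $\Prob(\overline Y\ge\nu+\eta)$ and $\Prob(\overline Y\le\nu-\eta)$ by
\[
\exp\Big(-\frac{N\eta^2}{2(2B+B\eta/3)}\Big)\le\exp\Big(-\frac{N\eta^2}{5B}\Big).
\]
This bounds $\Prob(\overline Y\ge\kappa+\eta)$ when $\nu\le\kappa$. When $\nu\ge\kappa>0$, apply it to $\kappa Y/\nu$, which is at most $Y$ and has mean $\kappa$. This bounds $\Prob(\overline Y\le\kappa-\eta)$. When $\kappa=0$ that event is impossible. Now take $(Y,\kappa)=(1+D,1+\theta)$ or $(Y,\kappa)=(1-D,1-\theta)$, according to which case of \eqref{eq:sym} holds.
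\end{proof}

\section{Proofs of auxiliary results: monotone problems}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

By increasing differences, the gain from a fixed downward move of player $j$ is nonincreasing in the other players' levels.

(a) Suppose $y_j=x_j$. Then player $j$ has the same downward moves at $\by$ and at $\bx$, so $\down_j(\by)\ge\down_j(\bx)>t$. This is a contradiction, and so $y_j\le x_j-1$.

(b) Peeling stops at a $t$-subsolution below $\bx$. By (a), any $t$-subsolution below $\bx$ remains below the current point after every step, so the result is the greatest one. If $\Peel_t(\bx)\le\by\le\bx$, then the $t$-subsolutions below $\by$ are the same as those below $\bx$.

(c) Let $\phi_j(\bx)$ be the largest maximizer of $U_j(\cdot,\bx_{-j})$ over $\{\ell_j,\dots,h_j\}$. Let $\bx\le\bx'$ and $a=\phi_j(\bx)$. For every $a'$ with $\ell_j\le a'<a$,
\[
U_j(a,\bx'_{-j})-U_j(a',\bx'_{-j})\ge U_j(a,\bx_{-j})-U_j(a',\bx_{-j})\ge0 .
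\]
Hence $\phi_j(\bx')\ge a$, and $\phi:\cB\to\cB$ is monotone. Its iterates from $\bh$ are nonincreasing, so they reach a fixed point. At that point no move within $\cB$ has a positive gain. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Consider a move of player $j$ from $x_j$ down to a level $a\ge\max\{0,x_j-R\}$. If $a\ge\ell_j$, its gain is at most $\tau$. Otherwise $a<\ell_j\le x_j$, and the gain equals
\[
\big[U_j(a,\bx_{-j})-U_j(\ell_j,\bx_{-j})\big]+\big[U_j(\ell_j,\bx_{-j})-U_j(\bx)\big].
\]
Both brackets are gains from moves of length at most $R$. Since $\bx\ge\bl$, increasing differences bound the first by $U_j(a,\bl_{-j})-U_j(\bl)\le\alpha$. The second is at most $\tau$. If $R=1$, then $a<\ell_j$ forces $x_j=\ell_j$, and the second bracket is zero. \qed

\subsection{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}

Let $k:=m-1$, let $z$ be uniform on $\{1,\dots,k\}$, and set
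\[
f_j(\bx;z):=\mathbf 1\{z=j\}\quad(j\le k),\qquad f_m(\bx;z):=\mathbf 1\{x_z>1/k\}.
\]
This instance is monotone. Let $n_j$ be the number of samples equal to $j$. The unique empirical fixed point has $\widehat x_j=n_j/n$ for $j\le k$, and $\widehat x_m=\sum_{j\le k}\widehat x_j\mathbf 1\{\widehat x_j>1/k\}$. Therefore
\[
\widehat x_m-F_m(\widehat{\bx})=\sum_{j\le k}\max\Big\{0,\frac{n_j}{n}-\frac1k\Big\}=\frac1{2n}\sum_{j\le k}\Big|n_j-\frac nk\Big| .
\]
\citet{berend2013} proved that $\E|Y-np|\ge\sqrt{np(1-p)/2}$ for $Y\sim\mathsf{Binomial}(n,p)$, whenever $n\ge2$ and $1/n\le p\le1-1/n$. With $p=1/k$ and $n\ge k\ge2$, this gives $\E|n_j-n/k|\ge\frac12\sqrt{n/k}$. The expected residual is thus at least $\frac14\sqrt{k/n}$. \qed

\section{Proofs of auxiliary results: non-monotone problems}\label{app:field}

Call a map $\Phi$ \emph{active} at $\bx$ if $\|\Phi(\bx)\|_\infty<1/2$. If $\Phi$ is not active, then $\Gamma(\Phi(\bx))=\bm0$. Consider the two families
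\[
\mathcal F^+:=\{\Phi^+_{\bv\bw}:(\bv,\bw)\in P\},\qquad
\mathcal F^-:=\{\Phi^0\}\cup\{\Phi^-_{\bv\bw}:(\bv,\bw)\in P\}.
\]
We use two observations.
\begin{itemize}
\item[(i)] \emph{At each point, at most one member of each family is active.} Activity of $\Phi^+_{\bv_i\bv_{i+1}}$ forces $\|\ba-\bv_i\|_\infty<1/2$. Activity of $\Phi^-_{\bv_i\bv_{i+1}}$ forces $\|\bb-\bv_{i+1}\|_\infty<1/2$, and activity of $\Phi^0$ forces $\|\bb-\bv_1\|_\infty<1/2$. Distinct vertices are at distance $2$.
\item[(ii)] \emph{If $\Phi^+_{\bv\bw}$ or $\Phi^-_{\bv\bw}$ is active at $\bx$, then $\|\bc\|_\infty>1/2$ and $\|\bx\|_\infty<3/2$.} Indeed, $\|\bc\|_\infty$ is then within $1/2$ of $1$, and each register is within $1/2$ of a point of $[-1,1]^k$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:field}}

We show that either $V(\bx)=-\be_1$, or
\begin{equation}\label{eq:form}
V(\bx)=(2\theta-1,\ \theta\bxi)\qquad\text{for some }\bxi\in\mathbb R^{m-1}\text{ and }\theta\ge\chi(\bxi).
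\end{equation}
This suffices. If \eqref{eq:form} holds and $|2\theta-1|<1/2$, then $1/4<\theta<3/4$. Hence $\chi(\bxi)<3/4$, so $\|\bxi\|_\infty>1/8$ and $\|\theta\bxi\|_\infty>1/32$.

If $c_1\le-2$, all edge terms vanish by (ii), and $\rho(c_1)=0$. So \eqref{eq:form} holds with $\bxi=\Phi^0(\bx)$ and $\theta=\lambda(\bx)$. If $c_1>-2$, then
\[
V(\bx)=-\be_1+\rho(c_1)\,S^++\big(1-\rho(c_1)\big)\,S^-,\qquad S^\pm:=\sum_{\Phi\in\mathcal F^\pm}\Gamma\big(\Phi(\bx)\big).
\]
By (i), each of $-\be_1+S^+$ and $-\be_1+S^-$ equals $-\be_1$ or has the form \eqref{eq:form} with $\theta=\chi(\bxi)$. This settles the case $|c_1|\ge1/2$, in which $\rho(c_1)\in\{0,1\}$. It remains to show that $S^+=S^-$ when $|c_1|<1/2$.
\begin{itemize}
\item If $|c_2|\le1/2$, then no map is active, and $S^+=S^-=\bm0$.
\item If $c_2>1/2$, then $\rho(c_2)=1$ and $\Phi^0$ is not active. For every edge,
\[
\Phi^+_{\bv\bw}(\bx)=(c_2-1,\ \bv-\ba,\ \bw-\bb)=\Phi^-_{\bv\bw}(\bx),
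\]
so $S^+=S^-$.
\item If $c_2<-1/2$, then $\rho(c_2)=0$ and $\|\bc\|_\infty=-c_2$. Put $\bxi_i:=(-1-c_2,\ \bv_i-\ba,\ \bv_i-\bb)$. Then
\[
\Phi^+_{\bv_i\bv_{i+1}}(\bx)=\bxi_i,\qquad\Phi^-_{\bv_i\bv_{i+1}}(\bx)=\bxi_{i+1},\qquad\Phi^0(\bx)=\bxi_1 .
\]
Hence $S^--S^+=\Gamma(\bxi_T)$, which vanishes because $\|\bb-\bv_T\|_\infty\ge1/2$. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:selfmap}}

\paragraph{The range.}
Suppose first that $\|\bx\|_\infty<3/2$. Then $\lambda(\bx)\le\chi(\Phi^0(\bx))$. Since $\chi(\bxi)\|\bxi\|_\infty\le1/8$ for all $\bxi$, we get $\|W_0(\bx)\|_\infty\le1$. By (i), the sum of the edge terms in \eqref{eq:samplemap} is a convex combination of two vectors of norm at most $2$. So $\psi$ moves $\bx$ by at most $3/2$, and the image lies in $\Omega$.

If $\|\bx\|_\infty\ge3/2$, the edge terms vanish by (ii). The vector $(c_2,\ba,\bb)$ moves a fraction $q\lambda(\bx)/2\in[0,1]$ of the way towards $(-1,\bm1,\bm1)$, so it stays in $[-3,3]^{m-1}$. The coordinate $c_1$ changes by $\frac q2(2\lambda(\bx)-1)\in[-\frac12,\frac12]$. This change is nonnegative when $c_1\le-5/2$, because then $\lambda(\bx)\ge1/2$. It is nonpositive when $c_1\ge1/2$, because then $\lambda(\bx)=0$. Hence $c_1$ stays in $[-3,3]$.

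\paragraph{The Lipschitz constant.}
Each map in $\mathcal F^+\cup\mathcal F^-$ is $3$-Lipschitz, and $\Gamma$ is $4$-Lipschitz. Consider the sum of $\Gamma\circ\Phi$ over any subset of one family. By (i), at most two of its terms are nonzero at either of two given points. So the sum is $24$-Lipschitz, and its norm is at most $2$. The functions $\rho(c_1)$, $\lambda$ and $\Phi^0$ are bounded and Lipschitz on $\Omega$, with universal constants. The map $\psi(\cdot\,;z)$ is obtained from these functions, the identity and two such sums by a fixed number of additions and multiplications by scalar functions. Its Lipschitz constant is therefore bounded by a universal constant. \qed

\end{document}
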